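# Exact Approximation Constants for One-Lag Mixtures of Experts, with a Comparison to Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeevi, Meir and Adler bounded the approximation error of a mixture of $n$ autoregressive experts by the same power of $n$ as that of a sigmoidal network with $n$ hidden units. We study how far their bound can be improved when there is one lag and the parameters are unrestricted. For polynomial experts of degree $k$, the worst uniform error over the unit ball of $W_\infty^r[0,1]$ is at least $K_r(\pi(k+1)n)^{-r}$ for every $n$, and is asymptotic to this value. Here $K_r$ is Favard's constant. Networks with error function or arctangent activation satisfy the same statement with $k=1$. In this sense one such hidden unit is worth exactly one linear expert, or two constant experts. For logistic networks we prove the upper bound only. For mean squared error under the uniform law, we determine the constant for mixtures on the $L_2$ Sobolev ball within a factor $2r+1$, and their exact limiting error on trigonometric polynomials.

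# 1 Introduction

The mixture of experts model (MEM) predicts a time series by averaging autoregressions with weights that depend on the recent past. Zeevi, Meir and Adler [16], building on [17], showed that $n$ experts approximate a predictor function of $d$ lags with $r$ derivatives to mean squared error $cn^{-2r/d}$. Since sigmoidal networks obey a bound of the same order [13], they called the two models equivalent. Their proof uses only constant experts, and this led them to suggest that mixtures of linear experts may be the richer class.

The order of the error cannot show what the linear experts contribute, because doubling $n$ changes only the constant $c$. Later upper bounds for mixtures [6, 12] also concern orders. So do the lower bounds, which either require the parameters to depend continuously on the target [2], or treat networks with arbitrary parameters and lose a logarithm for the logistic activation [5, 11]. Exact constants are classical for trigonometric polynomials and for optimal linear spaces [3, 14]. We know of none for softmax mixtures or smooth sigmoidal networks at general smoothness $r$.

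We find these constants for one lag. Over the unit ball of $W_\infty^r[0,1]$, the worst uniform error is

$$
(1+o(1))\,\frac{K_r}{(\pi\kappa n)^r},
$$

where $\kappa=1$ for constant experts, $\kappa=2$ for linear experts, and $\kappa=2$ for networks with error function or arctangent activation. Logistic networks do at least as well as $\kappa=2$. Thus the mixture of constants, which [16] identifies with a network, loses a factor of at least $2^r$ to all three networks. It is the mixture of linear experts that matches the first two. The conclusion extends to predictors that depend on $d$ lags through one weighted average. We also obtain bounds in mean squared error under the uniform law.

The lower bounds count level crossings, a familiar device in approximation theory and in the study of networks [15]. The construction for mixtures extends the known approximation of band-limited functions by wide Gaussians [1]. For networks we add a large linear trend, which makes the output weights positive and allows a Gauss-type quadrature rule to halve the number of units. Such rules have been used before to compress mixtures of densities [10].

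# 2 Model Description

Let $\mathcal M_n^k$ be the class of predictor functions

$$
g(x)=\frac{\sum_{j=1}^n p_j(x)e^{w_j\cdot x+b_j}}{\sum_{j=1}^n e^{w_j\cdot x+b_j}},\qquad \deg p_j\le k. \tag{1}
$$

The model of [16] has $k=1$, and its degenerate version has $k=0$. Let $\mathcal N_n^\sigma$ be the class of networks

$$
g(x)=a_0+\sum_{j=1}^n a_j\sigma(w_j\cdot x+b_j). \tag{2}
$$

All parameters are real and unrestricted. Our lower bounds therefore hold for any compact parameter set, while our constructions use parameters that grow with $n$. Until Section 3.4, $x$ ranges over $I=[0,1]$.

We take $\sigma$ to be the distribution function of one of three densities $\rho$. Write $\hat\rho(\xi)=\int\rho(x)e^{-i\xi x}dx$.

| Activation | Equivalent form | $\rho(x)$ | $\hat\rho(\xi)$ |
|---|---|---|---|
| Gaussian | erf | $(2\pi)^{-1/2}e^{-x^2/2}$ | $e^{-\xi^2/2}$ |
| Cauchy | arctan | $1/(\pi(1+x^2))$ | $e^{-\lvert\xi\rvert}$ |
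| logistic | tanh | $e^{-x}/(1+e^{-x})^2$ | $\pi\xi/\sinh\pi\xi$ |

The formulas give two properties common to all three.

**(A)** The function $\hat\rho$ is even, positive and decreasing on $[0,\infty)$. For $v\ge u\ge1$ we have $\hat\rho(u)\ge e^{-Cu^2}$ and $\hat\rho(v)\le e^{-(v-u)}\hat\rho(u)$.

**(B)** On the region $|\operatorname{Re}z|\ge1$, $|\operatorname{Im}z|\le|\operatorname{Re}z|/2$, the function $\rho$ is holomorphic and $|\rho(z)|\le C|z|^{-2}$.

We write $\mathcal G_n$ for any one of these classes, and set

$$
\kappa=k+1\ \text{ for }\mathcal M_n^k,\qquad \kappa=2\ \text{ for }\mathcal N_n^\sigma,\qquad m=\kappa n .
$$

# 3 Main results

## 3.1 Background

Let $\{X_t\}$ be a stationary process in $I$ with marginal law $\nu$ and predictor function $f$, so that $\mathrm E[X_t\mid X_{t-1},X_{t-2},\dots]=f(X_{t-1})$. The excess prediction risk of $g$ is $\int|f-g|^2d\nu$. For uniform $\nu$ this is $\|f-g\|_2^2$. Its supremum over all probability measures $\nu$ on $I$ is $\|f-g\|_\infty^2$.

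We use four published results. Favard's constants are

$$
K_r=\frac4\pi\sum_{l\ge0}\frac{(-1)^{l(r+1)}}{(2l+1)^{r+1}},\qquad 1=K_0\le K_r\le K_1=\frac\pi2 .
$$

**(F1)** (Favard, Akhiezer and Krein; see [3, Chapter 7].) A $2$-periodic function with $|F^{(r)}|\le1$ lies within $K_r(\pi J)^{-r}$, uniformly, of a real $2$-periodic trigonometric polynomial of degree less than $J$. The Euler spline $\varphi_r$, which is the $2\pi$-periodic $r$-fold primitive of $\operatorname{sign}\sin t$ with mean zero, satisfies $\varphi_r(t+\pi)=-\varphi_r(t)$ and $\max\varphi_r=K_r$.

**(F2)** (Szegő quadrature [7].) Given a positive continuous density on the circle and $M\ge1$, there is a positive measure with at most $M$ atoms that has the same Fourier coefficients of orders $|l|<M$.

**(F3)** (Kalai, Moitra and Valiant [8].) A nontrivial linear combination of $n$ Gaussian densities with distinct variances has at most $2n-2$ real zeros.

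**(F4)** (Bernstein; see [3, Chapter 7].) A function holomorphic and bounded by $1$ on a complex neighborhood of $I$ lies within $Ce^{-cD}$, on $I$, of a polynomial of degree less than $D$. The positive constants depend only on the neighborhood.

## 3.2 Objectives

Fix an integer $r\ge1$. Let $W_p^r$ be the set of functions on $I$ with $f^{(r-1)}$ absolutely continuous and $\max_{0\le j\le r}\|f^{(j)}\|_p\le1$. For a class $\mathcal F$ of predictor functions, put

$$
E_p(\mathcal F,\mathcal G_n)=\sup_{f\in\mathcal F}\ \inf_{g\in\mathcal G_n}\|f-g\|_p .
$$

Our aim is the asymptotic behavior of $n^rE_p(W_p^r,\mathcal G_n)$ for $p=\infty$ and $p=2$.

Let $\mathcal B(\Omega)$ be the set of real-valued finite sums $T(x)=\sum c_\xi e^{i\xi x}$ with real frequencies $|\xi|\le\Omega$, and write $\|T\|_*=\sum|c_\xi|$. We say that a function has $q$ sign changes if it takes strictly alternating signs at $q+1$ increasing points. The positive constants $c,C$, and those implied by $O(\cdot)$, never depend on $n$ or on the target function.

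## 3.3 Lower and Upper Bounds on the Approximation Error

We begin with the obstruction.

**Proposition 3.1** (Level crossings) *Let $\mathcal G_n$ be a mixture class, or a network class with Gaussian or Cauchy activation, and let $g\in\mathcal G_n$.*

*(i) For every real $y$, the function $g-y$ has at most $m-1$ sign changes.*

*(ii) If $M$ is a positive integer and $f$ is continuous with $f(x+1/M)=-f(x)$, then*

$$
\|f-g\|_2^2\ge(1-m/M)\|f\|_2^2 . \tag{3}
$$

PROOF: (i) For a mixture, $g-y$ has the sign of $\sum_j(p_j(x)-y)e^{w_jx+b_j}$. Unless it vanishes identically, this sum has at most $(k+1)n-1$ real zeros. To see this, divide by one exponential, differentiate $k+1$ times, and use Rolle's theorem and induction on $n$.

For a network, $2n$ sign changes of $g-y$ would give $2n-1$ sign changes of $g'$, by the mean value theorem. In the Cauchy case this is impossible, since $g'$ is a rational function with positive denominator and numerator of degree at most $2n-2$. In the Gaussian case the sign changes would survive a small perturbation making the variances distinct, contrary to (F3).

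(ii) Fix $x\in[0,1/M)$, and put $a=|f(x)|$ and $x_i=x+i/M$ for $0\le i<M$. For $|y|<a$, call $i$ *wrong at level $y$* if $y$ lies in the closed interval between $f(x_i)$ and $g(x_i)$.

The numbers $f(x_i)-y$ alternate in sign. If $w$ indices are wrong, then $g-y$ has at least $M-1-2w$ sign changes. By (i), $w\ge(M-m)/2$.

The square $(f(x_i)-g(x_i))^2$ is the integral of $2|f(x_i)-y|$ over the levels between the two values. Also $|f(x_i)-y|\ge a-|y|$. Therefore

$$
\sum_i(f(x_i)-g(x_i))^2\ge(M-m)\int_{-a}^a(a-|y|)\,dy=(M-m)f(x)^2 .
$$

Integrating over $x\in[0,1/M)$ gives (3). ∎

Part (i) prevents these models from following a frequency above $\pi m$. The next result shows that they can follow all frequencies up to any fixed fraction of that limit.

**Proposition 3.2** (Band-limited functions) *Let $\mathcal G_n$ be any class of Section 2, including the logistic one. Fix $0<\theta<1$ and $Q>0$. Uniformly over $T\in\mathcal B(\theta\pi m)$,*

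$$
\inf_{g\in\mathcal G_n}\|T-g\|_\infty=O(n^{-Q})\,\|T\|_* .
$$

PROOF: We may assume that $\|T\|_*=1$ and that $n$ is large. Choose $\delta>0$ and $\theta'$ so that, with $P=1+2\delta$, we have $\theta P<\theta'<1$. Put $s=n^{-2/3}$.

*Mixtures.* Let $G$ be the centered Gaussian density of variance $s^2$. Set

$$
h=P/n,\qquad x_j=-\delta+jh\quad(j\in\mathbb Z),\qquad B=\pi\kappa/h .
$$

Fix a frequency $\xi$ of $T$, so that $|\xi|\le\theta'B$, and put $\xi_l=\xi+2\pi l/h$. The open interval $(-B,B)$ contains at most $\kappa$ of the points $\xi_l$, and one of them is $\xi_0=\xi$. Hence the set $\Lambda=\{l\ne0:|\xi_l|<B\}$ has at most $k$ elements. Define

$$
q(\omega)=\prod_{l\in\Lambda}\frac{\omega-\xi_l}{\xi-\xi_l},\qquad H=\frac{q(-i\,d/dx)\,G}{\hat G(\xi)} .
$$

Then $H$ is $G$ times a polynomial of degree at most $k$, and $\hat H(\omega)=q(\omega)e^{-s^2(\omega^2-\xi^2)/2}$. Poisson summation gives

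$$
h\sum_{j\in\mathbb Z}e^{i\xi x_j}H(x-x_j)=e^{i\xi x}\sum_{l\in\mathbb Z}\hat H(\xi_l)\,e^{2\pi il(x+\delta)/h}. \tag{4}
$$

On the right, the term $l=0$ equals $e^{i\xi x}$, and the terms $l\in\Lambda$ vanish. Every other $l$ has $|\xi_l|\ge B$, and hence

$$
\xi_l^2-\xi^2\ge(1-\theta'^2)\xi_l^2,\qquad |\xi_l|\ge\tfrac12|\xi_l-\xi|=\pi|l|/h .
$$

Moreover $|q(\xi_l)|=\prod_{l'\in\Lambda}|l-l'|/|l'|\le(1+|l|)^k$. These remaining terms therefore contribute at most

$$
\sum_{l\ne0}(1+|l|)^ke^{-cl^2n^{2/3}}=O(e^{-cn^{2/3}}).
$$

Next we truncate the left side. The coefficients of $q$ are bounded independently of $n$ and $\xi$, and $1/\hat G(\xi)\le e^{Cn^{2/3}}$. Thus $|H(t)|\le\exp(Cn^{2/3}-t^2/(4s^2))$. The nodes with $j\notin\{0,\dots,n-1\}$ lie at distance at least $\delta$ from $I$. Deleting them changes (4) on $I$ by $O(e^{-cn^{4/3}})$.

Multiply by $c_\xi$, sum over $\xi$, and take real parts. We obtain real polynomials $p_j$ of degree at most $k$ such that, on $I$,

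$$
h\sum_{j=0}^{n-1}p_j(x)G(x-x_j)=T(x)+O(e^{-cn^{2/3}}).
$$

Poisson summation and the same truncation also give

$$
h\sum_{j=0}^{n-1}G(x-x_j)=1+O(e^{-cn^{2/3}}).
$$

The quotient of the two left sides approximates $T$ as required. After the common factor $e^{-x^2/(2s^2)}$ is cancelled, it has the form (1).

*Networks.* Put

$$
\omega_l=2\pi l/P,\qquad J=\lfloor\theta'n\rfloor,\qquad D=\lceil n^{3/4}\rceil,\qquad M=n-D-1 .
$$

Note that $M-J\ge cn$.

First we replace $T$ by a $P$-periodic function. Fix a smooth real $\chi$ that equals $1$ on $I$ and is supported in $(-\delta,1+\delta)$. The periodic extension of $\chi T$ has Fourier coefficients

$$
S_l=P^{-1}\sum_\xi c_\xi\,\hat\chi(\omega_l-\xi).
$$

Since $|\xi|\le2\pi\theta n$, we have $|\omega_l-\xi|\ge c|l|$ for $|l|>J$. The rapid decay of $\hat\chi$ shows that $S(x)=\sum_{|l|\le J}S_le^{i\omega_lx}$ satisfies $\|S\|_*=O(1)$ and $\|T-S\|_\infty=O(n^{-Q})$.

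Now let $\rho_s(x)=s^{-1}\rho(x/s)$ and

$$
u(x)=\sum_{|l|\le J}\frac{i\omega_lS_l}{\hat\rho(s\omega_l)}\,e^{i\omega_lx}.
$$

The function $u$ is real, has mean zero, and satisfies $\rho_s*u=S'$. By (A), for a suitable constant $C_0$,

$$
|u|<A:=\frac{C_0n}{\hat\rho(s\omega_J)}\le e^{Cn^{2/3}}.
$$

Apply (F2) to the positive density $A+u$, and extend the resulting measure periodically to a measure $\mu$ on $\mathbb R$. It has at most $M$ atoms and mass $AP$ in each period. Its Fourier coefficients agree with those of $A+u$ for $|l|<M$, and all of them have modulus at most $A$. By (A),

$$
|\rho_s*\mu-A-S'|\le A\sum_{|l|\ge M}\hat\rho(s\omega_l)\le2C_0n\sum_{l\ge M}e^{-s(\omega_l-\omega_J)}=O(e^{-cn^{1/3}}). \tag{5}
$$

Let $y_j$ be the atoms of $\mu$ in $[-\delta,1+\delta)$, with masses $a_j$. Let $V$ be the contribution of all other atoms to $\rho_s*\mu$. If $y$ is one of those other atoms and the complex number $z$ is within $\delta/3$ of $I$, then $(z-y)/s$ lies in the region of (B). Hence $|\rho_s(z-y)|\le Cs|z-y|^{-2}$. Summing over periods shows that $V$ is holomorphic and $O(A)$ on this fixed neighborhood of $I$.

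By (F4), $V$ lies within $O(Ae^{-cD})=O(e^{-cn^{3/4}})$ of a real polynomial of degree less than $D$. Integrating (5), we find that on $I$

$$
S(x)=\sum_ja_j\,\sigma\!\left(\frac{x-y_j}{s}\right)+p(x)+O(e^{-cn^{1/3}}),\qquad\deg p\le D .
$$

The sum uses at most $M$ units.

Finally, $p$ is a uniform limit of networks with $D+1$ units, by the standard argument of [9, 13]. Since $\sigma$ is analytic and not a polynomial, there is a $b$ with $\sigma^{(i)}(b)\ne0$ for $0\le i\le D$. The span of the functions $\sigma(j\varepsilon x+b)$, $0\le j\le D$, contains difference quotients that converge uniformly to $x^i\sigma^{(i)}(b)$ as $\varepsilon\to0$, for each $i\le D$. In total we have used at most $M+D+1=n$ units. ∎

A mixture can also distribute its experts unevenly.

**Proposition 3.3** (Variable bandwidth) *Divide $I$ into $L$ equal intervals $I_1,\dots,I_L$. Fix $Q>0$ and numbers $\lambda_i\ge0$ whose mean is less than $1$. Uniformly over $T_i\in\mathcal B(\lambda_i\pi m)$,*

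$$
\inf_{g\in\mathcal M_n^k}\Big\|\sum_i\mathbf 1_{I_i}T_i-g\Big\|_2=O(n^{-Q})\max_i\|T_i\|_* .
$$

PROOF: Choose $\lambda_i'>\lambda_i$ with mean less than $1$, and put $n_i=\lfloor\lambda_i'n/L\rfloor$. After rescaling $I_i$ to unit length, Proposition 3.2 gives $g_i\in\mathcal M_{n_i}^k$ with the stated accuracy on $I_i$.

Let $t_i$ be the midpoint of $I_i$. Multiply each exponential in $g_i$ by $\exp(\beta(2t_ix-t_i^2))$, and pool all the experts into one mixture. This mixture has at most $n$ experts, and at each point it is a convex combination of the $g_i$. As $\beta\to\infty$ it tends to $g_i$ in the interior of $I_i$. Dominated convergence completes the proof. ∎

To pass to Sobolev classes we use the following decomposition. Let $f\in W_2^r$, a class which contains $W_\infty^r$. Extend $f^{(r)}$ to $\mathbb R$ so that translation by $1$ reverses its sign, and let $F$ be its $2$-periodic $r$-fold primitive with mean zero. Then

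$$
F(x)=\sum_{\omega\in\pi(2\mathbb Z+1)}c_\omega e^{i\omega x},\qquad\sum_\omega|c_\omega|^2|\omega|^{2r}\le1, \tag{6}
$$

and these exponentials are orthonormal on $I$.

On $I$, the difference $f-F$ is a polynomial of degree less than $r$ with $L_2$ norm at most $2$. Multiply this polynomial by a fixed smooth cutoff that equals $1$ on $I$ and is supported in $(-1/2,3/2)$. Extend the product with period $2$ and truncate its Fourier series. For each $\Omega\ge1$ this gives $R_\Omega\in\mathcal B(\Omega)$ with

$$
\|f-F-R_\Omega\|_\infty=O(\Omega^{-r-1}),\qquad\|R_\Omega\|_*=O(1). \tag{7}
$$

We can now prove the main result.

**Theorem 3.1** (Exact constant in the uniform norm) *Let $\mathcal G_n$ be a mixture class, or a network class with Gaussian or Cauchy activation. Then*

$$
E_\infty(W_\infty^r,\mathcal G_n)\ge\frac{K_r}{(\pi\kappa n)^r}\quad\text{for every }n\ge1, \tag{8}
$$

*and*

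$$
E_\infty(W_\infty^r,\mathcal G_n)\le(1+o(1))\frac{K_r}{(\pi\kappa n)^r}\quad\text{as }n\to\infty. \tag{9}
$$

*The upper bound (9) also holds for logistic networks.*

PROOF: Let $t_0$ be a maximum point of $\varphi_r$, and put $f(x)=(\pi m)^{-r}\varphi_r(\pi mx+t_0)$. For $j\le r$ we have $\|f^{(j)}\|_\infty\le K_{r-j}(\pi m)^{j-r}\le1$, so $f\in W_\infty^r$. Also

$$
f(i/m)=(-1)^iK_r(\pi m)^{-r},\qquad0\le i\le m .
$$

Any $g$ with $\|f-g\|_\infty<K_r(\pi m)^{-r}$ therefore has $m$ sign changes. Proposition 3.1(i) gives (8).

For (9), fix $\theta<1$ and $f\in W_\infty^r$. Apply (F1) to $F$ with $J=\lfloor\theta m\rfloor$, and add $R_{\theta\pi m}$ from (7). The resulting $T\in\mathcal B(\theta\pi m)$ satisfies

$$
\|f-T\|_\infty\le K_r(\pi J)^{-r}+O(n^{-r-1}).
$$

The polynomial supplied by (F1) is bounded and has $O(n)$ terms, so $\|T\|_*=O(n)$. Proposition 3.2 with $Q=r+2$ gives $\limsup_n(\pi m)^rE_\infty(W_\infty^r,\mathcal G_n)\le K_r\theta^{-r}$. Let $\theta\uparrow1$. ∎

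For mean squared error, set

$$
\gamma_r=\Big(1+\frac1{2r}\Big)^{-2r}\in\Big(\frac1e,\frac49\Big].
$$

Let $\mathcal T_J$ be the set of real $1$-periodic trigonometric polynomials of degree at most $J$ with $\|T\|_2\le1$.

**Theorem 3.2** (Mean squared error)

*(i) For mixtures, as $n\to\infty$,*

$$
\frac{\gamma_r}{2r+1}-o(1)\ \le\ (\pi m)^{2r}E_2(W_2^r,\mathcal M_n^k)^2\ \le\ \gamma_r+o(1). \tag{10}
$$

*The lower bound also holds for Gaussian and Cauchy networks. For all three activations the upper bound holds with $1$ in place of $\gamma_r$.*

*(ii) If $n,J\to\infty$ and $m/(2J)\to\tau\in(0,\infty)$, then*

$$
E_2(\mathcal T_J,\mathcal M_n^k)^2\to\max(1-\tau,0).
$$

PROOF: (i) Choose an even integer $M=(1+1/(2r))m+O(1)$, and put

$$
f_M(x)=\sqrt2\,(\pi M)^{-r}\sin\pi Mx . \tag{11}
$$

This function belongs to $W_2^r$. By (3), its squared distance from $\mathcal G_n$ is at least $(1-m/M)(\pi M)^{-2r}$. This is the lower bound.

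For the upper bounds, let $F_\Omega$ be the part of (6) with $|\omega|\le\Omega$. Then $\|F-F_\Omega\|_2\le\Omega^{-r}$, and $\|F_\Omega\|_*=O(1)$ by the Cauchy–Schwarz inequality. For networks, apply Proposition 3.2 to $F_\Omega+R_\Omega$ with $\Omega=\theta\pi m$, and let $\theta\uparrow1$.

For mixtures, fix $0<\lambda<1+1/(2r)$, and put $\lambda_i=\lambda(i/L)^{1/(2r)}$ for $1\le i\le L$. The mean of these numbers tends to $2r\lambda/(2r+1)<1$ as $L\to\infty$. Fix an $L$ for which it is less than $1$, and let $\Omega_i=\lambda_i\pi m$. The fraction of indices $i$ with $\Omega_i<|\omega|$ is at most $(|\omega|/(\lambda\pi m))^{2r}$. By (6),

$$
\frac1L\sum_{i=1}^L\|F-F_{\Omega_i}\|_2^2\le(\lambda\pi m)^{-2r}. \tag{12}
$$

Consider the $L$ cyclic ways of assigning the functions $F_{\Omega_i}$ to the intervals $I_1,\dots,I_L$. The left side of (12) is their average total squared error, so one assignment has squared error at most $(\lambda\pi m)^{-2r}$. Add $R_{\Omega_1}$ on every interval and apply Proposition 3.3. By (7), this adds $O(n^{-r-1})$ to the $L_2$ error. Now let $\lambda\uparrow1+1/(2r)$.

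(ii) The lower bound follows from (3), applied to $\sqrt2\sin2\pi Jx$.

For the upper bound, fix integers $1\le\ell\le L$ with $\ell/L<\tau$, and choose $\lambda$ with $1/\tau<\lambda<L/\ell$. For large $n$, each $T\in\mathcal T_J$ lies in $\mathcal B(\lambda\pi m)$ and has $\|T\|_*\le\sqrt{2J+1}$. Keep $T$ on the $\ell$ intervals where $\int_{I_i}T^2$ is largest, and replace it by zero on the others. By Proposition 3.3, the squared error is at most $1-\ell/L+o(1)$. Let $\ell/L$ approach $\min(\tau,1)$. ∎

## 3.4 Comments

The lower bound in (10) is realized by processes of the kind considered in [16]. Take $f_M$ from (11), with $n$ so large that $|f_M|\le1/12$. Consider the Markov chain on $I$ with transition density

$$
p(y\mid x)=1+12f_M(x)\left(y-\tfrac12\right).
$$

Since $M$ is even, $f_M$ has mean zero and the uniform law is invariant. The density is at least $1/2$, so the stationary chain is exponentially $\alpha$-mixing by Doeblin's condition [4]. Its predictor function is $1/2+f_M\in W_2^r$.

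Adding a constant preserves $\mathcal M_n^k$. Hence every estimator with values in $\mathcal M_n^k$ has risk at least the lower bound in (10), whatever the sample size. For one lag and linear experts, the constant $c$ in Proposition 3.1 and Theorem 3.1 of [16] therefore cannot be smaller than $\gamma_r/((2r+1)(2\pi)^{2r})$ if it is to hold uniformly over $W_2^r$.

The gates play different roles in the two norms. The mixtures that attain (9) have equally spaced gates, which do not depend on $f$. Tuning the gates thus gains nothing, asymptotically, in the worst uniform error.

In mean squared error, tuning does help. Fixed gates give a linear space of dimension at most $m$. Some nonzero combination of the functions $\sin\pi jx$, $1\le j\le m+1$, is orthogonal to that space, so the worst squared error over $W_2^r$ is at least $(\pi(m+1))^{-2r}$. By (10), tuning the gates improves on this asymptotically by a factor of at least $9/4$.

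Theorem 3.1 also covers $d$ lags when the predictor depends on one weighted average of them. Consider the functions $f(a\cdot x)$ on $[0,1]^d$, where $f\in W_\infty^r$ and $a$ is a probability vector. Composition with $a\cdot x$ turns a univariate model into a $d$-variate model of the same size. Restriction to the diagonal does the reverse. The worst uniform error over this class therefore equals $E_\infty(W_\infty^r,\mathcal G_n)$ for every $n$ and $d$.

## 3.5 Comparison

Theorem 3.1 gives the following comparison over $W_\infty^r$.

| Model of size $n$ | Asymptotic value of $n^rE_\infty$ |
|---|---|
| constant experts | $K_r/\pi^r$ |
| linear experts | $K_r/(2\pi)^r$ |
| Gaussian or Cauchy network | $K_r/(2\pi)^r$ |
| logistic network | at most $K_r/(2\pi)^r$ |

The best linear space of dimension $m$ has error asymptotic to $K_r(\pi m)^{-r}$, by a theorem of Tikhomirov (see [14]). A constant expert is thus worth one linear dimension. A linear expert, or a Gaussian or Cauchy unit, is worth two.

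This confirms the expectation in [16] that the linear part of the experts adds approximation power. On this class it gives mixtures no asymptotic advantage over networks, which reach the same accuracy with about $3n$ parameters instead of about $4n$.

The gap between constant and linear experts persists in mean squared error. By (10),

$$
\liminf_{n\to\infty}\frac{E_2(W_2^r,\mathcal M_n^0)^2}{E_2(W_2^r,\mathcal M_n^1)^2}\ge\frac{4^r}{2r+1}>1 .
$$

With any of the three networks in the denominator, the bound is $4^r\gamma_r/(2r+1)$, which exceeds $1$ for $r\ge2$.

Our lower bound argument does not extend to logistic networks, because their derivatives can have more than $2n-2$ sign changes. To see this, put

$$
\psi_\varepsilon(x)=\operatorname{sech}^2\!\big((1+\varepsilon+\tfrac34a^2\varepsilon^2)x-a\varepsilon\big),\qquad t=\tanh x .
$$

The function $(\psi_\varepsilon-2\psi_0+\psi_{-\varepsilon})/\varepsilon^2+\frac75a^2\psi_0$ is the derivative of a logistic network with three units. As $\varepsilon\to0$ it tends to

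$$
\psi_0(x)\Big[(x-a)^2(6t^2-2)+a^2\big(\tfrac75-3xt\big)\Big].
$$

For large fixed $a$, this limit is negative at $0$ and $\pm3$, and positive at $\pm1$ and for large $|x|$. For small $\varepsilon$ the derivative therefore has at least six sign changes.

# 4 Discussion

For one lag and uniform error, we have found the exact asymptotic constant for mixtures of polynomial experts and for networks with Gaussian or Cauchy activation. The equivalence proposed in [16] holds for these networks at the level of constants, provided the experts are linear.

Three questions remain open. We have not determined whether logistic networks do strictly better than linear experts. The bounds in (10) differ by a factor $2r+1$, which corresponds to a factor $(2r+1)^{1/(2r)}$ in the number of experts. Finally, our results do not give the constant for the full Sobolev ball in two or more lags, where counting crossings along a line no longer captures the size of the class.

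## References

[1] Baxter, B.J.C. and Sivakumar, N. "On Shifted Cardinal Interpolation by Gaussians and Multiquadrics", *Journal of Approximation Theory*, vol. 87, 1996.

[2] DeVore, R., Howard, R. and Micchelli, C. "Optimal Nonlinear Approximation", *Manuscripta Mathematica*, vol. 63, 1989.

[3] DeVore, R. and Lorentz, G.G. *Constructive Approximation*, Springer, 1993.

[4] Doukhan, P. *Mixing: Properties and Examples*, Springer, 1994.

[5] Goebbels, S. "On Sharpness of Error Bounds for Single Hidden Layer Feedforward Neural Networks", arXiv:1811.05199.

[6] He, S., Yang, B., Hu, J., Gao, Z. and Yang, Y. "Towards a Statistical Understanding of Mixture-of-Experts", arXiv:2609.03501, 2026.

[7] Jones, W.B., Njåstad, O. and Thron, W.J. "Moment Theory, Orthogonal Polynomials, Quadrature, and Continued Fractions Associated with the Unit Circle", *Bulletin of the London Mathematical Society*, vol. 21, 1989.

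[8] Kalai, A.T., Moitra, A. and Valiant, G. "Efficiently Learning Mixtures of Two Gaussians", *Proceedings of STOC*, 2010.

[9] Leshno, M., Lin, V.Ya., Pinkus, A. and Schocken, S. "Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function", *Neural Networks*, vol. 6, 1993.

[10] Ma, Y., Wu, Y. and Yang, P. "On the Best Approximation by Finite Gaussian Mixtures", arXiv:2404.08913, 2024.

[11] Maiorov, V. and Meir, R. "On the Near Optimality of the Stochastic Approximation of Smooth Functions by Neural Networks", *Advances in Computational Mathematics*, vol. 13, 2000.

[12] Mendes, E.F. and Jiang, W. "Convergence Rates for Mixture-of-Experts", arXiv:1110.2058, 2011.

[13] Mhaskar, H. "Neural Networks for Optimal Approximation of Smooth and Analytic Functions", *Neural Computation*, vol. 8, 1996.

[14] Pinkus, A. *n-Widths in Approximation Theory*, Springer, 1985.

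[15] Telgarsky, M. "Benefits of Depth in Neural Networks", *Proceedings of COLT*, 2016.

[16] Zeevi, A.J., Meir, R. and Adler, R.J. "Time Series Prediction Using Mixtures of Experts", *Advances in Neural Information Processing Systems 9*, 1997.

[17] Zeevi, A.J., Meir, R. and Maiorov, V. "Error Bounds for Functional Approximation and Estimation Using Mixtures of Experts", *IEEE Transactions on Information Theory*, vol. 44, 1998.
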